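\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}

\title{An Exact Fundamental Lemma for Linear Descriptor Systems\\ without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ extended Willems' fundamental lemma to uncontrollable discrete-time descriptor systems, assuming a regular pencil and persistent excitation of order $L+\delta+s-1$. Here $L$ is the horizon, $\delta$ the degree of the slow minimal polynomial and $s$ the nilpotency index. This paper removes the regularity assumption. For any linear descriptor system with noise-free data, we give a threshold on the rank of the input Hankel matrix which guarantees that the data parameterize every length-$L$ segment that can follow from the initial value. Unless the initial value determines the input and output, the threshold is exact for each individual system, in the worst case over initial values that differ by a reachable one. Some order of excitation suffices if and only if the output does not involve the underdetermined part of the system. It is then enough that the input segments of length $K$ span the admissible ones, where $K\ge L+\delta+(s-1)_++\sum_i(\eta_i-K)_+$ and the $\eta_i$ are the row minimal indices. This order is optimal for C-controllable systems with measured state. We also evaluate the optimal order for all regular systems, and for non-regular systems when $L$ is at least the lag. For regular systems and horizons exceeding known bounds on the slow dimension plus the non-causal advance, an online input rule attains the smallest possible number of samples. Power and water network examples illustrate the results.
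\end{abstract}

\section{Introduction}
Descriptor systems combine dynamic equations with algebraic constraints and are standard models for power and water networks \cite{dai}. Their theory is simplest when the pencil $\lambda E-A$ is regular, but elementary models violate this assumption. A lossless grid area without a slack bus leaves one angle undetermined and forces the injections to balance. A conduit with signals prescribed at both ends has more equations than unknowns. The inputs of such systems obey constraints, so they cannot be persistently exciting of high order.

Willems' fundamental lemma \cite{willems} shows that one sufficiently exciting experiment parameterizes all length-$L$ trajectories of a controllable linear system. It underlies Data-Enabled Predictive Control (DeePC) \cite{deepc}. Yu et al.\ \cite{yu} removed controllability and replaced the state dimension by the degree $\delta$ of the minimal polynomial. Schmitz et al.\ \cite{schmitz} treated R-controllable descriptor systems, Faulwasser et al.\ \cite{faulwasser} tightened the data requirement through a structured nilpotency index, and Ma et al.\ \cite{ma} gave a stochastic version. Zhang et al.\ \cite[Theorem 5]{zhang} obtained a parameterization for uncontrollable descriptor systems under excitation of order $L+\delta+s-1$. All these descriptor results assume regularity.

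On the side of necessity, Markovsky et al.\ \cite{mpd} and Yang and Lee \cite{yang} studied exceptional initial states of single-input systems. Shakouri et al.\ \cite{shakouri} proved that the classical order is needed if one input is to work for all controllable state-space systems of a given dimension. Two behavioral results do apply to non-regular models. The original lemma \cite{willems} applies under controllability once free variables have been selected as inputs, and the rank test of \cite{md} applies to the joint input-output matrix. Neither says how much excitation a given, possibly constrained, input must have.

This paper answers that question and strengthens \cite[Theorem 5]{zhang} in three respects. First, Theorem~\ref{thm:main} gives a sufficient rank for the input Hankel matrix of an arbitrary descriptor system. If the input-output pair has at least one free component, the theorem also produces a failing experiment on the same system, from an equivalent initial value, whose rank is smaller by exactly one.

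Second, Theorem~\ref{thm:eval} evaluates this threshold. If the output does not involve the underdetermined part of the system, every order $K$ with
\[
K\ \ge\ L+\delta+(s-1)_++\sum_i(\eta_i-K)_+
\]
suffices, where the $\eta_i$ are the row minimal indices of the pencil. The bound is exact for C-controllable systems with measured state. In the regular case the sum is empty, and the optimal order is $L+\delta_o+\kappa$, where $\delta_o\le\delta$ and $\kappa\le(s-1)_+$ count only what can appear in the output.

Third, for regular systems and sufficiently long horizons, Theorem~\ref{thm:online} replaces persistent excitation by an online rule that uses the least possible number of samples. This extends the online approach of \cite{vw,cwr} to outputs that depend on future inputs.

\emph{Notation:} $a_+=\max\{a,0\}$, and $\sigma$ is the shift $(\sigma w)(t)=w(t+1)$. The vector $w_{[t,t+K-1]}$ is a \emph{window} of length $K$. The Hankel matrix $H_K(w_{[0,T-1]})$ has the windows with $0\le t\le T-K$ as columns. The signal is persistently exciting of order $K$ if this matrix has full row rank. A polynomial row $v=\sum_i v_i\lambda^i$ of degree less than $K$ is identified with the functional $w_{[0,K-1]}\mapsto\sum_iv_iw(i)$. It \emph{annihilates} a sequence $w$ if $v(\sigma)w=0$. Ranks of polynomial matrices are taken over $\R(\lambda)$ unless stated otherwise.

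\section{Preliminaries}
Let $E,A\in\R^{n_e\times n}$, $B\in\R^{n_e\times m}$, $C\in\R^{p\times n}$ and $D\in\R^{p\times m}$ be arbitrary, with $m\ge1$. We study
\begin{equation}\label{sys}
Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).
\end{equation}
As in \cite{schmitz,zhang}, a trajectory satisfies \eqref{sys} for all $t\ge0$, and data are finite segments of trajectories. We write $w=(u,y)$ for its input-output part. A trajectory is \emph{from $x^0$} if $Ex(0)=x^0$, and \emph{from rest} if $Ex(0)=0$. We fix a value $x^0$ from which a trajectory exists.

Two facts are used repeatedly. The trajectories from $x^0$ are obtained from any one of them by adding the trajectories from rest. A trajectory from rest can be delayed by prepending zeros, and the result is again a trajectory from rest.

A trajectory is \emph{reachable} if it is a shift of a trajectory from rest. Because of the second fact, reachable trajectories form a vector space. Two initial values are \emph{equivalent} if their difference is the initial value of a reachable trajectory.

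\begin{definition}[Full excitation]
Let $\cB_K$ be the span of all windows $w_{[t,t+K-1]}$, $t\ge0$, of all trajectories from $x^0$. Let $\cU_K$ be its projection on the input components, and let
\[
\cZ_K=\{y_{[0,K-1]}:\ (0,y_{[0,K-1]})\in\cB_K\}.
\]
The input $u_{[0,T-1]}$ is \emph{fully exciting of order $K$} if $\im H_K(u_{[0,T-1]})=\cU_K$.
\end{definition}

The space $\cB_K$ contains all windows of reachable trajectories. Hence equivalent initial values give the same $\cB_K$, $\cU_K$ and $\cZ_K$. The \emph{lag} is the least $\ell\ge1$ such that, for all $K>\ell$, the space $\cB_K$ consists of the sequences whose windows of length $\ell+1$ lie in $\cB_{\ell+1}$; cf.\ \cite{md}.

\begin{remark}\label{rem:exist}
Fully exciting inputs exist from $x^0$ for every $K$. Choose a trajectory from $x^0$ and a length $T$ that maximize $\rk H_K(u_{[0,T-1]})$. Adding a trajectory from rest, delayed by $T$, leaves this matrix unchanged. By maximality its image contains all input windows of both trajectories, and hence of their difference. So the image is $\cU_K$.
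\end{remark}

If polynomial matrices satisfy $(\lambda E-A)G_x=BG_u$, then $x=G_x(\sigma)\xi$, $u=G_u(\sigma)\xi$ is a trajectory for every sequence $\xi$. Prepending zeros to $\xi$ shows that it is reachable. Take the columns of $\left[\begin{smallmatrix}G_x\\G_u\end{smallmatrix}\right]$ to be a basis of $\ker[\lambda E-A,\,-B]$ over $\R(\lambda)$, and put
\begin{equation}\label{mu}
G=\begin{bmatrix}G_u\\ CG_x+DG_u\end{bmatrix},\qquad
\mu=\rk G=m+\rk\begin{bmatrix}\lambda E-A\\ C\end{bmatrix}-\rk\begin{bmatrix}\lambda E-A& B\end{bmatrix}.
\end{equation}
Thus $\mu$ counts the free components of $w$.

We also use that a polynomial matrix of full row rank acts surjectively on sequences. Indeed, it has a polynomial right multiple $fI$ with $f\ne0$, and $f(\sigma)\xi=a$ can be solved recursively.

\begin{lemma}\label{lem:dim}
$\dim\cB_K\le\mu K+\rk E$.
\end{lemma}
\begin{proof}
Every element of $\cB_K$ is the initial window of a trajectory, and the trajectories from rest have codimension at most $\rk E$ among all trajectories. For trajectories from rest, the series $\sum_tw(t)\lambda^{-t}$ lie in the column space of $G$ over the field $\R((\lambda^{-1}))$, which has dimension $\mu$. Series with independent leading coefficients are independent over this field. So, for each $t$, the values $w(t)$ of trajectories from rest with $w_{[0,t-1]}=0$ span at most $\mu$ dimensions. Sum over $0\le t<K$.
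\end{proof}

By Kronecker's theorem \cite[Ch.~XII]{gantmacher}, real invertible transformations of equations and states split $Ex(t+1)=Ax(t)$ into independent blocks of four kinds:
\begin{itemize}
\item a slow block $z_1(t+1)=A_1z_1(t)$ of dimension $q$;
\item a fast block $Nz_2(t+1)=z_2(t)$ with $N$ nilpotent;
\item underdetermined blocks $x_{a-1}(t+1)=x_a(t)$, $1\le a\le\epsilon$, in variables $x_0,\dots,x_\epsilon$;
\item overdetermined blocks in variables $x_0,\dots,x_{\eta_i-1}$, with equations $x_0(t)=0$, $x_{a-1}(t+1)=x_a(t)$ for $1\le a<\eta_i$, and $x_{\eta_i-1}(t+1)=0$. The value $\eta_i=0$ denotes a zero row.
\end{itemize}
The $\eta_i$ are the row minimal indices. Let $\chi$ be the minimal polynomial of $A_1$ and $\delta=\deg\chi$. Let $s$ be the nilpotency index of $N$, with $s=0$ if there is no fast block, and put $h=(s-1)_+$.

Each underdetermined block contributes the vector $(1,\lambda,\dots,\lambda^\epsilon)^\top$ to a basis of $\ker(\lambda E-A)$. Therefore $C$ vanishes on these blocks if and only if
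\begin{equation}\label{det}
\rk\begin{bmatrix}\lambda E-A\\ C\end{bmatrix}=\rk(\lambda E-A).
\end{equation}

The system is \emph{regular} if only slow and fast blocks occur. In that case $\mu=m$, condition \eqref{det} holds, and, with $B$ and $C$ partitioned accordingly,
\begin{equation}\label{reg}
z_1(t+1)=A_1z_1(t)+B_1u(t),\quad z_2(t)=-\sum_{i=0}^{s-1}N^iB_2u(t+i),\quad y=C_1z_1+C_2z_2+Du.
\end{equation}
Let $z_{10}$ be the slow initial state determined by $x^0$. Let $\mathcal R$ be the controllable subspace of $(A_1,B_1)$ and $\mathcal O$ the unobservable subspace of $(C_1,A_1)$. Put $\cV=\mathcal R+\operatorname{span}\{A_1^tz_{10}:t\ge0\}$.

\begin{lemma}\label{lem:reg}
For a regular system, $\cB_K$ is the set of initial windows of trajectories with $z_1(0)\in\cV+\mathcal O$. In particular $\cU_K=\R^{mK}$, and full excitation is persistent excitation.
\end{lemma}
\begin{proof}
Components in $\mathcal O$ do not affect $w$. Trajectories from $x^0$ have $z_1(t)\in\cV$ for all $t$, which gives one inclusion. Every trajectory with $z_1(0)\in\mathcal R$ is reachable: start from $z_1=0$, apply $s$ zero inputs, and then steer $z_1$. Along a trajectory from $x^0$ we have $z_1(t)\in A_1^tz_{10}+\mathcal R$. Hence every trajectory with $z_1(0)\in\cV$ is a combination of shifts of that trajectory plus a reachable one.
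\end{proof}

Thus, in the regular case, $\cB_L$ is the set parameterized in \cite[Theorem 5]{zhang}.

\section{Extension of Willems' fundamental lemma to non-regular systems}
Let $K\ge L\ge1$ and write $k=K-L$. For a row $\zeta\in\R[\lambda]^{1\times p}$ of degree less than $L$, define
\[
\Phi_\zeta:\cZ_K\to\R^{k+1},\quad y\mapsto(\zeta(\sigma)y)_{[0,k]},
\qquad\text{and put}\qquad r_{L,K}=\max_\zeta\rk\Phi_\zeta .
\]
This is the largest number of degrees of freedom that a scalar filter of length $L$ can extract from a window on which the input vanishes.

Let $\cI$ be the module of polynomial rows that annihilate $w$ for every trajectory from $x^0$. A row of degree less than $K$ lies in $\cI$ if and only if it vanishes on $\cB_K$.

\begin{lemma}\label{lem:tors}
Suppose $fv\in\cI$ for a scalar polynomial $f\ne0$. Then $v$ annihilates every reachable trajectory. If $v$ also annihilates one trajectory from a value equivalent to $x^0$, then $v\in\cI$.
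\end{lemma}
\begin{proof}
Let $w$ be a trajectory from rest, delayed by more than $\deg f+\deg v$. The sequence $a=v(\sigma)w$ satisfies $f(\sigma)a=0$, and its first $\deg f$ values vanish. So $a=0$, which proves the first claim. For the second, every trajectory from $x^0$ differs from the given one by a reachable trajectory.
\end{proof}

The next lemma refines the argument with shifted annihilators that goes back to \cite{willems}; see also \cite{yu}. Its multiplier is allowed to depend on the annihilator, which matters for overdetermined blocks.

\begin{lemma}\label{lem:key}
Let $w=(u,y)$ be a trajectory from a value equivalent to $x^0$, let $T\ge K$, and let $0\le e\le k$. Suppose that, for every $\zeta$, the polynomials of degree at most $k-e$ that vanish on $\im\Phi_\zeta$ form a space of dimension greater than $\dim\cU_K-\rk H_K(u_{[0,T-1]})$. Then
\[
\im H_L(w_{[0,T-e-1]})=\cB_L .
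\]
\end{lemma}
\begin{proof}
The image lies in $\cB_L$ by definition. Let $v$ be a row of degree less than $L$ that vanishes on the image. We show that $v\in\cI$. Let $\zeta$ be the output part of $v$ and put $a=v(\sigma)w$. Then $a(t)=0$ for $0\le t\le T-L-e$.

Let $f$ be one of the polynomials in the hypothesis. The functional $fv$ on $\cB_K$ vanishes on the windows with zero input. It therefore induces a functional $\psi_f$ on $\cU_K$, which depends linearly on $f$. For $0\le t\le T-K$,
\[
\psi_f(u_{[t,t+K-1]})=\sum_{i=0}^{k-e}f_i\,a(t+i)=0 .
\]
So all $\psi_f$ lie in a space of dimension $\dim\cU_K-\rk H_K(u_{[0,T-1]})$. Hence $\psi_f=0$ for some $f\ne0$, which means $fv\in\cI$. Now $f(\sigma)a=0$ and $a(t)=0$ for $t\le k-e$, so $a=0$. Lemma~\ref{lem:tors} gives $v\in\cI$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any system \eqref{sys} and any $K\ge L\ge1$. Put
\[
\rho_{L,K}=\dim\cU_K-(K-L)+r_{L,K}.
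\]
\begin{enumerate}
\item[(i)] Let $w=(u,y)$ be a trajectory from a value equivalent to $x^0$, and let $T\ge K$. If $\rk H_K(u_{[0,T-1]})\ge\rho_{L,K}$, then
\begin{equation}\label{goal}
\im H_L(w_{[0,T-1]})=\cB_L .
\end{equation}
\item[(ii)] If $\mu\ge1$, there is a trajectory from a value equivalent to $x^0$ for which \eqref{goal} fails for every $T$, although $\rk H_K(u_{[0,T-1]})=\rho_{L,K}-1$ for all large $T$.
\end{enumerate}
In particular, if $\mu\ge1$, full excitation of order $K$ guarantees \eqref{goal} from all values equivalent to $x^0$ if and only if $r_{L,K}\le K-L$.
\end{theorem}
\begin{proof}
For every $\zeta$, the polynomials of degree at most $k$ that vanish on $\im\Phi_\zeta$ form a space of dimension at least $k+1-r_{L,K}$. So (i) is Lemma~\ref{lem:key} with $e=0$. Part (ii) is proved in the appendix. The last statement follows because $r_{L,K}\le k+1$.
\end{proof}

If $\Phi_\zeta$ is onto for $K+1$, truncation shows that it is onto for $K$. The orders with $r_{L,K}\le K-L$ are therefore exactly those with $K\ge K_*$, where
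\[
K_*=\min\{K\ge L:\ r_{L,K}\le K-L\},\qquad\min\emptyset=\infty .
\]
The space $\cU_K$ need not be known in practice. The following test uses only two integers from the model.

\begin{corollary}\label{cor:test}
For a trajectory from $x^0$ of any system \eqref{sys}, identity \eqref{goal} holds as soon as, for some $K$ with $L\le K\le T$,
\[
\rk H_K(u_{[0,T-1]})\ \ge\ (\mu-1)K+L+\rk E .
\]
Under \eqref{det}, every fully exciting input of order $K\ge L+\rk E$ passes this test.
\end{corollary}
\begin{proof}
We have $r_{L,K}\le\dim\cZ_K=\dim\cB_K-\dim\cU_K$. Lemma~\ref{lem:dim} gives $\rho_{L,K}\le(\mu-1)K+L+\rk E$. Under \eqref{det} we have $\rk G_u=\mu$. Then $\mu$ input components can be assigned freely along reachable trajectories, so $\dim\cU_K\ge\mu K$.
\end{proof}

\begin{remark}
In (ii), the initial value cannot always be $x^0$ itself. For $y(t)=u(t-1)+u(t-2)$ and $L=1$ one has $K_*=3$. From rest, however, order $2$ suffices, because the first nonzero input and the next sample give two independent columns.
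\end{remark}

\section{The optimal order of excitation}
We now compute $r_{L,K}$. For a monic polynomial $\varphi$ and an integer $e\ge0$, let $\cS_k(\varphi,e)\subseteq\R^{k+1}$ be the sum of two spaces: the solutions of $\varphi(\sigma)a=0$ restricted to $[0,k]$, and the sequences that vanish for $t\le k-e$. A polynomial of degree at most $k$ vanishes on $\cS_k(\varphi,e)$ if and only if it is a multiple of $\varphi$ of degree at most $k-e$. Hence
\begin{equation}\label{dimS}
\dim\cS_k(\varphi,e)=\min\{k+1,\ \deg\varphi+e\}.
\end{equation}

\begin{lemma}\label{lem:pencil}
Suppose $\lambda E-A$ has no underdetermined block. Let $L\ge1$, $k,b\ge0$ and $J=k+L-1+b$. Let $x_{[0,J]}$ range over the solutions of $Ex(t+1)=Ax(t)$, $0\le t<J$. For each row $\zeta$ of degree less than $L$, the sequences $(\zeta(\sigma)x)_{[0,k]}$ lie in the sum of $\cS_k(\chi,(s-b)_+)$ and a space of dimension at most $\sum_i(\eta_i-J)_+$. For a suitable $\zeta$, they fill a space of dimension
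\[
\min\Big\{k+1,\ \delta+(s-b)_++\sum_i(\eta_i-J)_+\Big\}.
\]
\end{lemma}
\begin{proof}
The blocks are independent, so their contributions add and $\zeta$ can be chosen block by block.

The slow block contributes solutions of $\chi(\sigma)a=0$. All of them occur for a constant row $c$ such that $c,cA_1,\dots,cA_1^{\delta-1}$ are independent.

In the fast block $z_2(t)=N^{J-t}z_2(J)$, so its contribution vanishes for $t\le k+b-s$. Choose $\lambda^{L-1}c$ with $cN^{s-1}\ne0$. The contribution is then $cN^{b+k-t}z_2(J)$. Since $c,cN,\dots,cN^{s-1}$ are independent, its values for $t>k+b-s$ are arbitrary.

In an overdetermined block, $x_a(t)=\xi(t+a)$, where $\xi$ is arbitrary on $[J,\eta_i-1]$ and zero elsewhere. This gives $(\eta_i-J)_+$ parameters and completes the first claim. Choose a set $\Lambda_i$ of that many nonzero real numbers, and use the constant row with entries $\sum_{\alpha\in\Lambda_i}\alpha^{-a}$, $0\le a<\eta_i$. For $t\le k\le J$, the contribution is
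\[
\sum_{\alpha\in\Lambda_i}\alpha^t\sum_{j=J}^{\eta_i-1}\xi(j)\alpha^{-j}.
\]
By the Vandermonde determinant, the inner sums are arbitrary.

Take the sets $\Lambda_i$ disjoint from each other and from the roots of $\chi$. The contributions then add up to $\cS_k(\varphi,(s-b)_+)$ with $\varphi=\chi\prod_i\prod_{\alpha\in\Lambda_i}(\lambda-\alpha)$, and \eqref{dimS} applies.
\end{proof}

Three more notions are needed. We call \eqref{sys} \emph{C-controllable} if $[E,\,B]$ has full row rank and $[\lambda E-A,\,B]$ has full row rank at every $\lambda\in\mathbb C$.

For a regular system, let $\chi_o$ be the monic polynomial of least degree with $C_1\chi_o(A_1)\cV=0$, and put $\delta_o=\deg\chi_o$. Let $\kappa$ be the largest $i\ge1$ with $C_2N^iB_2\ne0$, or $0$ if there is none. Clearly $\delta_o\le\delta$ and $\kappa\le h$.

Finally, choose linear maps $\hat E,\hat A$ on $\cZ_L$ such that $\hat E\omega'=\hat A\omega$ holds exactly when $\omega$ and $\omega'$ are the first and last length-$L$ windows of an element of $\cZ_{L+1}$. Denote the Kronecker invariants of $\lambda\hat E-\hat A$ by $\hat\delta,\hat s,\hat\eta_i$.

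\begin{theorem}\label{thm:eval}
Let $K=L+k$ with $k\ge0$. If \eqref{det} fails, then $\mu\ge1$ and $r_{L,K}=k+1$, so no order of excitation suffices. If \eqref{det} holds, then:
\begin{enumerate}
\item[(a)] $r_{L,K}\le\min\{k+1,\ \delta+h+\sum_i(\eta_i-K)_+\}$.
\item[(b)] Equality holds in (a) if the system is C-controllable and $C$ has full column rank.
\item[(c)] If the system is regular, $r_{L,K}=\min\{k+1,\ \delta_o+\kappa\}$.
\item[(d)] If $L$ is at least the lag, $r_{L,K}=\min\{k+1,\ \hat\delta+\hat s+\sum_i(\hat\eta_i-k)_+\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose \eqref{det} fails. Then $G\ne0$, and $C$ is nonzero on some underdetermined block. Put $x_a(t)=\xi(t+a)$ on that block, and set the input and all other states to zero. This trajectory is reachable for every $\xi$. One output component equals $c(\sigma)\xi$ with $c\ne0$, and so is arbitrary. Selecting this component makes $\Phi_\zeta$ onto. Now assume \eqref{det}.

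(a) Every element of $\cZ_K$ is $(Cx)_{[0,K-1]}$ for a solution $x_{[0,K]}$ of the homogeneous equation, and $C$ vanishes on the underdetermined blocks. Apply Lemma~\ref{lem:pencil} to the other blocks with $b=1$ and $J=K$.

(b) Since $[E,\,B]$ is onto, every homogeneous solution $x_{[0,K]}$ extends to a trajectory with $u_{[0,K-1]}=0$. The matrix $R=[\lambda E-A,\,-B]$ has a polynomial right inverse $R^+$. The pair $(x,u)$ of any trajectory is fixed by $(I-R^+R)(\sigma)$, and $R(I-R^+R)=0$. So every trajectory is reachable, and every homogeneous solution contributes to $\cZ_K$. As $C$ is injective, every filter of $x$ is a filter of $y$ on such windows. Lemma~\ref{lem:pencil} gives equality.

(c) By Lemma~\ref{lem:reg} and \eqref{reg}, the elements of $\cZ_K$ are
\[
y(t)=C_1A_1^tz-\sum_{i=1}^{\kappa}C_2N^iB_2u(t+i),\qquad 0\le t<K,
\]
where $z\in\cV$ and $u$ is any sequence vanishing on $[0,K-1]$. Thus $\im\Phi_\zeta\subseteq\cS_k(\chi_o,\kappa)$ for all $\zeta$.

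Choose a row $c$ such that $cC_1\varphi(A_1)\cV\ne0$ for every proper monic divisor $\varphi$ of $\chi_o$, and such that $cC_2N^\kappa B_2\ne0$ if $\kappa\ge1$. These conditions exclude finitely many proper subspaces. The sequences $cC_1A_1^tz$ form a shift-invariant subspace of $\ker\chi_o(\sigma)$. Every such subspace is $\ker\varphi(\sigma)$ for a divisor $\varphi$, so this one is all of $\ker\chi_o(\sigma)$.

Take $\zeta=(\lambda-\alpha)^{L-1}c$ with $\alpha\in\R$ and $\chi_o(\alpha)\ne0$. The scalar factor acts bijectively on $\ker\chi_o(\sigma)$. If $\kappa\ge1$, the latest input entering $(\zeta(\sigma)y)(t)$ is $u(t+L-1+\kappa)$, with nonzero coefficient. This input is free for $t>k-\kappa$, so the corresponding values can be assigned successively. Hence $\im\Phi_\zeta=\cS_k(\chi_o,\kappa)$, and \eqref{dimS} applies.

(d) Since $L$ is at least the lag, passing to consecutive windows identifies $\cZ_K$ with the sequences $\omega_{[0,k]}$ in $\cZ_L$ that satisfy $\hat E\omega(t+1)=\hat A\omega(t)$. Filters of length $L$ become arbitrary constant rows acting on $\omega$. An underdetermined block of this pencil would give $r_{L,K}=k+1$ for all $k$, contradicting (a). Apply Lemma~\ref{lem:pencil} with filter length $1$, $b=0$ and $J=k$.
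\end{proof}

\begin{corollary}\label{cor:order}
Assume \eqref{det}, and let
\begin{equation}\label{order}
K\ \ge\ L+\delta+h+\sum_i(\eta_i-K)_+ .
\end{equation}
If the input $u_{[0,T-1]}$ of a trajectory from $x^0$ is fully exciting of order $K$, then
\[
\im H_L(w_{[0,T-h-1]})=\cB_L .
\]
Under the assumptions of Theorem~\ref{thm:eval}(b), $K_*$ is the least solution of \eqref{order}. For a regular system, the first statement also holds with $(\delta_o,\kappa)$ in place of $(\delta,h)$, and
\[
K_*=L+\delta_o+\kappa .
\]
\end{corollary}
\begin{proof}
The multiples of $\chi$ of degree at most $k-h$ form a space of dimension $k+1-h-\delta>\sum_i(\eta_i-K)_+$. By the first claim of Lemma~\ref{lem:pencil}, used as in (a), for each $\zeta$ a nonzero one vanishes on $\im\Phi_\zeta$. Apply Lemma~\ref{lem:key} with $e=h$. In the regular case use the polynomial $\chi_o$ and $e=\kappa$. The values of $K_*$ follow from Theorem~\ref{thm:eval}.
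\end{proof}

\begin{remark}
By Lemma~\ref{lem:reg}, the parameterization in \cite[Theorem 5]{zhang} is the regular case of the first statement, including the shortened output record. Its order $L+\delta+h$ is optimal exactly when $\delta_o=\delta$ and $\kappa=h$. That theorem also states a product formula for the image of a state-input matrix, with a separate factor for the fast state. We do not use that formula. By \eqref{reg}, the fast rows of that matrix are combinations of its input rows, so the formula holds in general only after those rows and their factor are deleted.
\end{remark}

\begin{remark}
Below the lag, computing $r_{L,K}$ contains Edmonds' problem \cite{edmonds} of deciding whether a determinant of linear forms vanishes identically. Let $K\ge2$, and write a given subspace of $\R^{pK}$ as $\ker[Q_0,\dots,Q_{K-1}]$. Take a C-controllable descriptor realization of $u_1=Q(\sigma)y-\sigma^{K-1}u_2$, with $y$ and $u_2$ free and their length-$K$ windows as the state. Then $\cZ_K$ is the given subspace, because later values of $u_2$ can cancel $u_1(t)$ for $t\ge1$. If the subspace is spanned by $Y_1,\dots,Y_K\in\R^{p\times K}$, then $r_{1,K}=K$ exactly when the matrix with rows $\zeta Y_1,\dots,\zeta Y_K$ is nonsingular for some $\zeta$.
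\end{remark}

\section{Shortest online experiments for regular systems}
Theorem~\ref{thm:main} is exact for rank conditions on the input alone. Fewer samples can suffice if the input is chosen from past outputs, as shown for controllable causal systems in \cite{vw,cwr}. In a descriptor system, the last input of a window may have to be chosen before several outputs of that window are available. We handle this in two phases. Both rest on the rank-increasing argument of \cite{hautus,vw}.

\begin{theorem}\label{thm:online}
Let the system be regular. Let $\bar q\ge\max\{q,1\}$ and $\bar h\ge h$ be known integers, and let $L>\bar q+\bar h$. There is a rule that chooses $u(t)$ from $u_{[0,t-1]}$ and $y_{[0,t-\bar h-1]}$, without further knowledge of the system or of $z_{10}$, and stops with \eqref{goal} at
\[
T=\dim\cB_L+L-1\ \le\ (m+1)L+\rk E-1 .
\]
It applies at most $\bar h$ inputs beyond this record. No shorter record satisfies \eqref{goal}.
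\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reg}, $\cB_L$ depends on the initial value only through $z_{10}$. A shorter record has fewer than $\dim\cB_L$ columns, and the upper bound is Lemma~\ref{lem:dim}.

\emph{Phase 1.} Put $\phi(t)=(y_{[t,t+\bar q-1]},u_{[t,t+L-1]})$. By \eqref{reg} and the Cayley--Hamilton theorem, $y(t+\bar q)$ is a fixed linear function of $\phi(t)$. Hence $\phi(t+1)=F\phi(t)+F_0u(t+L)$, where $F_0$ inserts the last input. All other entries of $\phi(t)$ are available when $u(t+L-1)$ is chosen.

Set $u_{[0,L-2]}=0$. For $t=0,1,\dots$, choose $u(t+L-1)$ among zero and the unit vectors so that $\phi(t)$ is independent of its predecessors. Let $t_1\ge1$ be the first index at which this is impossible, and let $\mathcal X=\operatorname{span}\{\phi(t):t<t_1\}$. Then $\mathcal X$ contains $F\phi(t_1-1)$ and $\im F_0$. So $F\mathcal X\subseteq\mathcal X$, and the data determine $F$ on $\mathcal X$.

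The response to every continuation of $u_{[0,t_1+L-2]}$ can now be computed. For each continuation, the first $t_1$ length-$L$ windows of $w$ are independent, since they contain the $\phi(t)$.

\emph{Phase 2.} Using this model, choose a continuation $w$ that maximizes the number $t_2\ge t_1$ of initial independent windows. Let $\cW$ be their span. It remains to prove $\cW=\cB_L$.

Let $w'$ be any trajectory with $w'_{[0,L-1]}=0$. Since $L>\bar q+\bar h$, equation \eqref{reg} gives $z_2'(0)=0$ and $z_1'(0)\in\mathcal O$. So $w'$ is also produced from rest. Delay it by $t_2-1$ and add it to $w$. This gives a continuation with the same first $t_2$ windows, whose next window is changed by $w'_{[1,L]}$. By maximality both versions of that window lie in $\cW$. Hence $w'_{[1,L]}\in\cW$.

It follows that whenever a window of a trajectory lies in $\cW$, so does the next one. To see this, cancel the window by a combination of the trajectories $\sigma^tw$, $t<t_2$, and apply the previous paragraph. Therefore $\cW$ contains all windows of $w$. It also contains all windows of trajectories from rest, which can be delayed to begin with a zero window. Thus $\cW=\cB_L$.
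\end{proof}

For comparison, persistent excitation of order $L+\delta+h$ requires at least $(m+1)(L+\delta+h)-1$ inputs.

\section{Applications to DeePC of descriptor systems}
At time $t$, online DeePC \cite{yu,zhang} optimizes over a predicted segment $\hat w$ of length $L$, subject to
\begin{equation}\label{deepc}
\begin{bmatrix}w_{[t-L_0,t-1]}\\ \hat w\end{bmatrix}\in\im H_{L_0+L}(w_{[0,T-1]}).
\end{equation}
Let $\ell\le L_0\le t$, and suppose that the record meets the condition of Theorem~\ref{thm:main}(i) at depth $L_0+L$. Then \eqref{deepc} holds if and only if $(w_{[0,t-1]},\hat w)\in\cB_{t+L}$. Indeed, every window of length $\ell+1$ of this sequence lies either in the past or in the last $L_0+L$ samples.

Consequently every true continuation satisfies \eqref{deepc}, and every solution of \eqref{deepc} extends the measured record to a segment of a system trajectory. In particular, the predicted inputs respect the constraints hidden in a non-regular model. The two case studies below are analytical.

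\subsection{Case Study 1: A power network with a passive area}
Take the regular swing model of \cite{zhang} with $g$ generators, which has $q=2g$ and $h=0$. Add a connected area that has no machine and no AC line to the first area. Its converter injections $u_b$ and angles $\theta_b$ satisfy $0=-\Gamma\theta_b+u_b$, where $\Gamma$ is its Laplacian.

Since $\Gamma$ has corank one, the pencil acquires a zero row and a zero column in its Kronecker form. The injections satisfy $\mathbf 1^\top u_b=0$, so no admissible input is persistently exciting of any order. This is the only input constraint, and $\dim\cU_K=(m-1)K$.

If the outputs are frequencies and line flows, \eqref{det} holds. By Corollary~\ref{cor:order}, an input Hankel matrix of rank $(m-1)K$ at depth $K=L+2g$ gives \eqref{goal}. If an absolute angle of the passive area is an output, \eqref{det} fails and no order suffices.

\subsection{Case Study 2: Transport in a water conduit}
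Divide a conduit into $\eta$ cells with measured solute concentrations $y=x$. Regard both the inlet value $u_1$ and the outlet value $u_2$ as inputs:
\[
x_0(t)=u_2(t),\qquad x_{a-1}(t+1)=x_a(t)\quad(1\le a<\eta),\qquad x_{\eta-1}(t+1)=u_1(t).
\]
This system is C-controllable and consists of one overdetermined block. Corollary~\ref{cor:order} gives
\[
K_*=\max\{L,\ \lceil(L+\eta)/2\rceil\}.
\]
For $\eta=90$ and $L=10$ this is $50$. Treating $u_2$ as an output would give a regular model, which needs excitation of order $100$ in $u_1$ and hence at least $199$ samples.

The example can be checked by hand. Trajectories have the form $x_a(t)=\xi(t+a)$, so $\dim\cB_{10}=100$ and $\dim\cU_K=2K$ for $K\le90$. Let $\xi$ be a sum of $j$ geometric sequences with distinct positive ratios, so that the generalized Vandermonde matrices involved have full rank. For $j=100$, a record of $149$ samples is fully exciting of order $50$ and spans $\cB_{10}$. For $j=98$, long records are fully exciting of order $49$, but their windows span only $98$ dimensions.

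\section{Conclusion}
The fundamental lemma for uncontrollable descriptor systems does not need regularity. For every system with a free input-output component, we determined the exact input rank that guarantees the parameterization from all equivalent initial values. Some order of excitation suffices precisely under \eqref{det}. The optimal order has an explicit formula for regular systems, for C-controllable systems with measured state, and for horizons at least the lag. For regular systems and sufficiently long horizons, an online rule attains the minimal record length. All results concern noise-free data, and online design under unknown input constraints is not treated here.

\section*{Appendix: Proof of Theorem \ref{thm:main}(ii)}
The module $\mathcal M=\R[\lambda]^{1\times(m+p)}/\cI$ is finitely generated over a principal ideal domain. Hence
\[
\mathcal M=\mathcal T\oplus\R[\lambda]e_1\oplus\dots\oplus\R[\lambda]e_j,
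\]
where the $e_i$ are free generators and $\mathcal T$ is the torsion submodule. Fix a polynomial $\pi\ne0$ with $\pi\mathcal T=0$. Elements of $\mathcal M$ act on reachable trajectories and on trajectories from values equivalent to $x^0$.

Since $G\ne0$, a delayed impulse $\xi$ gives a nonzero trajectory $w^1=G(\sigma)\xi$ from rest. Let $c$ be its first nonzero value. By Lemma~\ref{lem:tors}, $\mathcal T$ annihilates $w^1$, whereas the row $c^\top$ does not. So $j\ge1$.

\emph{Step 1: choice of a relation.} Let $v=\sum_{i<L}v_i\lambda^i$ have output part $\zeta$, and write its class as $\tau+\sum_ig_ie_i$ with $\tau\in\mathcal T$. We require:
\begin{enumerate}
\item[(A)] $\rk\Phi_\zeta=r_{L,K}$;
\item[(B)] $v_{L-1}c\ne0$;
\item[(C)] $(g_1(\alpha),\dots,g_j(\alpha))\ne0$ at every root $\alpha\in\mathbb C$ of $\pi$.
\end{enumerate}
Each requirement holds outside a proper algebraic subset of the real coefficient space. For (C), the vector $(g_i(\alpha))_i$ depends linearly on $v$. It cannot vanish for all constant rows, because these generate $\mathcal M$. So some $v$ satisfies all three requirements.

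Let $\gamma$ be the monic greatest common divisor of the $g_i$. After a unimodular change of the $e_i$, the class of $v$ is $\tau+\gamma e_1$. By (C), $\gamma$ and $\pi$ are coprime, so $\tau=\gamma\tau'$ for some $\tau'\in\mathcal T$. Replacing $e_1$ by $e_1+\tau'$, we obtain $v=\gamma e_1$ in $\mathcal M$.

\emph{Step 2: the trajectory.} Let $P$ be a polynomial matrix whose rows represent $e_1,\dots,e_j$. We claim that $PG$ has full row rank. Suppose $aPG=0$ for a polynomial row $a$. Then $aP\left[\begin{smallmatrix}0&I\\C&D\end{smallmatrix}\right]$ vanishes on $\ker[\lambda E-A,\,-B]$. After multiplication by a nonzero scalar polynomial, it is therefore a polynomial combination of the rows of $[\lambda E-A,\,-B]$. So the class of $aP$ lies in $\mathcal T$, which forces $a=0$.

Consequently, by adding a reachable trajectory to a trajectory from $x^0$, we obtain a trajectory $w$ for which the sequences $\xi_i=e_i(\sigma)w$ are prescribed arbitrarily. Its initial value is equivalent to $x^0$.

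Let $\xi_1$ solve $\gamma(\sigma)\xi_1=0$ with initial values $0,\dots,0,1$, or let $\xi_1=0$ if $\gamma=1$. Then $f(\sigma)\xi_1=0$ if and only if $\gamma$ divides $f$. If $j\ge2$, let $(\xi_2,\dots,\xi_j)$ consist of unit impulses that visit the channels cyclically, with gaps tending to infinity. No nonzero polynomial row annihilates this signal.

Now $v(\sigma)w=0$, while $v\notin\cI$. So \eqref{goal} fails for every $T$.

\emph{Step 3: all annihilators of $w$.} Suppose $b=\tau''+\sum_ib_ie_i$, with $\tau''\in\mathcal T$, annihilates $w$. Multiplication by $\pi\gamma$ gives $\sum_{i\ge2}(\pi\gamma b_i)(\sigma)\xi_i=0$, so $b_i=0$ for $i\ge2$. Multiplication by $\pi$ then shows that $\gamma$ divides $\pi b_1$, and hence $b_1$. Thus $\tau''$ annihilates $w$, and $\tau''=0$ by Lemma~\ref{lem:tors}. So every annihilator of $w$ in $\mathcal M$ is a polynomial multiple of $v$.

\emph{Step 4: the input rank.} Let $\theta$ be a row of degree less than $K$ with $\theta(\sigma)u=0$. By Step 3,
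\begin{equation}\label{mult}
[\theta,\ 0]-fv\in\cI
\end{equation}
for some polynomial $f$. Suppose $d=\deg f>k$. Shift or delay $w^1$ so that its first nonzero value occurs at time $d+L-1\ge K$. Evaluating \eqref{mult} on this trajectory at time $0$ gives $f_dv_{L-1}c=0$, contrary to (B). Hence $\deg f\le k$.

Evaluating \eqref{mult} on the elements of $\cB_K$ with zero input shows that $f$ vanishes on $\im\Phi_\zeta$. By (A), such polynomials form a space of dimension $k+1-r_{L,K}$. Moreover, \eqref{mult} says that $\theta$ restricts on $\cU_K$ to the functional $\psi_f$ from the proof of Lemma~\ref{lem:key}. The windows of $u$ therefore span a subspace of $\cU_K$ of codimension at most $k+1-r_{L,K}$.

Finitely many windows span this subspace, so $\rk H_K(u_{[0,T-1]})\ge\rho_{L,K}-1$ for all large $T$. Equality follows from part (i), because \eqref{goal} fails. \qed

\end{document}
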